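# The Logarithmic Parametrization of Correlation Matrices in Finite and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the matrix-logarithm parametrization of correlation matrices to infinitely many variables. Every bounded symmetric matrix agrees, off the diagonal, with the logarithm of a correlation matrix. There is at most one such matrix in which each variable's squared correlations with the others sum to at most one. If one is replaced by any larger number, there can be a continuum. For finite matrices, we find the exact dimension-free Lipschitz constant of the mapping that recovers the discarded diagonal.

*Keywords:* Correlation Matrix, Matrix Logarithm, Fisher Transformation, High Dimensions.

*JEL Classification:* C10; C55; C65

## 1 Introduction

We study when a correlation matrix $C$, finite or infinite, can be recovered from the off-diagonal elements of $\log C$. Archakov and Hansen (2021, Theorem 1) proved that every real symmetric $n\times n$ matrix can be given exactly one diagonal for which its exponential is a correlation matrix. We show that existence holds for all bounded infinite matrices, that uniqueness does not, and that the threshold is governed by the row sums $\sum_{j\ne i}C_{ij}^2$. The critical value is one. Finitely many rows may exceed it, so the $n\times n$ theorem is a special case. In terms of the operator norm of $C$, the critical value is two.

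The threshold also gives a quantitative form of the theorem for finite matrices. Suppose the row sums are at most $r^2<1$. Then the diagonal of $\log C$ is a Lipschitz function of its off-diagonal part in the operator norm, and the best constant that holds for all $n$ is $2r/(1-r^2)$. The matrix may be arbitrarily close to singular.

The theorem of Archakov and Hansen has been generalized in several directions. Zwiernik (2025) derives it from a mixed parametrization of covariance matrices based on convex duality; see also Pavlov, Sturmfels and Telen (2022). Archakov and Hansen (2026a) give a variational proof, an integral formula for the Hessian, and bounds in terms of the extreme eigenvalues of $C$. Archakov and Hansen (2026b) determine which Box–Cox transformations are bijective and bound their Euclidean condition numbers. These results concern finite matrices. They rest on a strictly convex trace objective, which is infinite in our setting. To our knowledge, neither the failure of uniqueness nor its threshold has been observed before.

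Several ingredients come from earlier work. Our Lemma A.1 is a two-matrix version of the Hessian formula and lower bound in Archakov and Hansen (2026a). Our use of diagonal dominance resembles the uniqueness condition of Dobrushin (1968). The idea of looking for counterexamples on trees comes from the theory of Gibbs measures and from Tessera (2011), who found a matrix on a free group that is invertible on $\ell^2$ but not on $\ell^\infty$. Proposition 1 applies a theorem of Tessera (2010).

Section 2 explains the threshold with a bivariate calculation, and Section 3 states the main results. Section 4 gives conditions under which the solution is unique without qualification. Section 5 treats computation and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Motivation

Consider the covariance matrix

$$
S=\begin{pmatrix}1&\rho\\ \rho&\tau\end{pmatrix},\qquad \rho>0,\quad \tau>\rho^2. \tag{1}
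$$

Its eigenvalues satisfy $0<a<1<b$. Every such pair occurs, with $\tau=a+b-1$ and $\rho^2=(1-a)(b-1)$. If we add small numbers $u_1,u_2$ to the diagonal of $\log S$, then the first variance changes, to first order, by $(1-h)u_1+hu_2$, where

$$
h=h(a,b)=\frac{(1-a)(b-1)}{(b-a)^2}\left(a+b-\frac{2(b-a)}{\log(b/a)}\right). \tag{2}
$$

When $h<1/2$, a change in $u_1$ can only be offset by a larger change in $u_2$. When $h>1/2$, a smaller change suffices. That change might be offset by a still smaller change in a third variable, and so on. Convexity prevents such a chain from closing with finitely many variables, but with infinitely many it need not close.

As $S$ approaches singularity, $h\to\rho^2/(1+\rho^2)$, which exceeds $1/2$ exactly when $\rho>1$. A single correlation cannot exceed one. In a large matrix, however, the role of $\rho$ is played by the Euclidean length of a row of correlations. The results below make this heuristic precise.

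## 3 Theoretical Framework and Main Results

Matrices are real and indexed by a finite or countable set $\mathcal I$. We write $\|A\|$ for the operator norm on $\ell^2(\mathcal I)$ and call $A$ bounded if it is finite. Let $\mathcal C$ be the set of non-singular correlation matrices, meaning the bounded symmetric matrices with unit diagonal that satisfy $C\succeq\varepsilon I$ for some $\varepsilon>0$.

Following Archakov and Hansen (2021), $A[x]$ is the matrix with diagonal $x$ and the same off-diagonal elements as $A$. For $C\in\mathcal C$ we put

$$
\Gamma(C)=(\log C)[0],\qquad x(C)=\operatorname{diag}(\log C).
$$

Thus $\Gamma(C)$ holds the parameters and $x(C)$ is the discarded diagonal. A *solution* for a bounded symmetric $A$ is a vector $x\in\ell^\infty$ such that $e^{A[x]}$ has unit diagonal. Solutions correspond one-to-one to the matrices $C\in\mathcal C$ with $\Gamma(C)=A[0]$.

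**Definition 1** (Row lengths). For $C\in\mathcal C$, let

$$
r_i(C)=\Big(\sum_{j\neq i}C_{ij}^2\Big)^{1/2},\qquad r(C)=\sup_i r_i(C),\qquad r_\infty(C)=\limsup_{i\to\infty}r_i(C),
$$

with $r_\infty(C)=0$ when $\mathcal I$ is finite.

The last two quantities do not depend on the ordering of the variables. Since $C^2\preceq\|C\|C$, we have

$$
r_\infty(C)^2\le r(C)^2\le\|C\|-1. \tag{3}
$$

### 3.1 Existence and Uniqueness

**Theorem 1.**

*(i) Every bounded symmetric matrix $A$, finite or infinite, has a solution.*

*(ii) If $x\neq\tilde x$ are solutions for $A$, then*
$$
r_\infty\big(e^{A[x]}\big)\,r_\infty\big(e^{A[\tilde x]}\big)>1 .
$$
*In particular, at most one solution has $r_\infty(e^{A[x]})\le1$.*

*(iii) The constant one is best possible. For every $\varepsilon>0$ there is a bounded symmetric $A$, with a bounded number of non-zero elements per row, that has a continuum of solutions with $r(e^{A[x]})^2\le1+\varepsilon$ and $\|e^{A[x]}\|\le2+\varepsilon$.*

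For finite $\mathcal I$ we have $r_\infty=0$, and (i) and (ii) reduce to the theorem of Archakov and Hansen. For infinite $\mathcal I$, the theorem and (3) show that $\Gamma$ is injective on $\{C\in\mathcal C:\|C\|\le b\}$ if and only if $b\le2$.

The proof of (ii) shows where the row lengths enter. If $C$ and $\tilde C$ arise from two solutions, then $u=\tilde x-x$ satisfies $Hu=0$, where

$$
H_{ij}=\int_0^1[\tilde C^{s}]_{ij}\,[C^{1-s}]_{ij}\,ds. \tag{4}
$$

The matrix $H$ is positive definite on $\ell^2$, which settles the finite case. In the infinite case $u$ is only known to be bounded. We use the next lemma to show that $H$ is diagonally dominant outside finitely many rows, and this forces $u$ into $\ell^2$.

**Lemma 1.** *For $C\in\mathcal C$, $i\in\mathcal I$ and $0\le s\le1$,*
$$
\sum_{j\ne i}[C^s]_{ij}^2\le r_i(C)^2\,[C^s]_{ii}^2 .
$$

### 3.2 The Exact Lipschitz Constant

The same lemma controls how the diagonal responds to a change in the parameters.

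**Theorem 2.** *Let $C,\tilde C\in\mathcal C$ satisfy $r(C)\le r$ and $r(\tilde C)\le\tilde r$, where $r\tilde r<1$. Then*

$$
\|x(\tilde C)-x(C)\|_\infty\le\frac{r+\tilde r}{1-r\tilde r}\,\|\Gamma(\tilde C)-\Gamma(C)\|. \tag{5}
$$

*For each $r=\tilde r\in(0,1)$, the constant $2r/(1-r^2)$ is the smallest one that is valid for finite matrices of all dimensions. Hence no finite constant is valid when $r=\tilde r=1$.*

The correlations inherit the bound, because $\|\tilde C-C\|\le\max(\|C\|,\|\tilde C\|)\,\|\log\tilde C-\log C\|$ by (A.2) below.

### 3.3 Matrices with a Bounded Spectrum

A lower bound on the spectrum allows the upper bound to exceed two. The trade-off is given by the function in (2).

**Theorem 3.** *Let $\mathcal I$ be infinite, $0<a<1<b$ and $a+b\le4$. Then $\Gamma$ is injective on $\{C\in\mathcal C:aI\preceq C\preceq bI\}$ if and only if $h(a,b)\le1/2$. The condition remains necessary when $a+b>4$.*

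For example, $h(a,3)=1/2$ at $a\approx0.001$.

## 4 Auxiliary Results and Properties

### 4.1 Conditions on Eigenvalues and Parameters

Because Theorem 1 involves only $r_\infty$, it permits finitely many large eigenvalues. It also yields conditions that can be checked on $A$ alone.

**Corollary 1.** *(i) The mapping $\Gamma$ is injective on the set of $C\in\mathcal C$ whose spectrum above $2$ consists of finitely many eigenvalues of finite multiplicity.*

*(ii) Let $A$ be an infinite bounded symmetric matrix with zero diagonal. Let $\lambda$ be the maximum of its spectrum and let $\sigma^2=\limsup_i\sum_jA_{ij}^2$. If $\lambda\le\log2$ or $\sigma\le e^{-\lambda}$, then $A$ has exactly one solution. This includes every compact $A$.*

### 4.2 Bandable Matrices

For time series and spatial data, decay away from the diagonal can replace restrictions on size. Let $\mathcal I\subseteq\mathbb Z^D$, and call $B$ $k$-banded if $B_{ij}=0$ whenever $|i-j|>k$. We call a bounded matrix $A$ *bandable* if there are $t>0$ and $k$-banded matrices $B_k$ with $\|A-B_k\|=O(k^{-t})$.

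**Proposition 1.** *Every symmetric bandable matrix has exactly one solution. The mapping $\Gamma$ is a bijection from the bandable elements of $\mathcal C$ onto the vector space of symmetric bandable matrices with zero diagonal.*

This is an unrestricted parametrization for infinitely many variables. For Toeplitz matrices on $\mathbb Z$, the parameters are the Fourier coefficients of the log spectral density, as in the exponential model of Bloomfield (1973). The proposition does not require stationarity.

## 5 Computing the Inverse Mapping

A solution can be approximated from finite sections of $A$. It can also be computed with the iteration of Archakov and Hansen (2021),

$$
x_{(k+1)}=g(x_{(k)}),\qquad g(x)=x-\log\operatorname{diag}(e^{A[x]}).
$$

Below the threshold, its local rate has a bound that involves neither the dimension nor the smallest eigenvalue.

**Proposition 2.** *Let $x^*$ be a solution for a bounded symmetric $A$.*

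*(i) If $x^*$ is the only solution, it is the element-wise limit of the solutions for any increasing sequence of finite principal submatrices that exhausts $A$.*

*(ii) If $r=r(e^{A[x^*]})<1$ and $2r^2/(1+r^2)<\theta<1$, then $\|x_{(k)}-x^*\|_\infty\le\theta^k\|x_{(0)}-x^*\|_\infty$ for all $x_{(0)}$ in an $\ell^\infty$-neighborhood of $x^*$.*

## 6 Concluding Remarks

We have shown that the logarithmic parametrization remains surjective for infinitely many variables. It is injective on matrices with row lengths up to one, and this bound cannot be raised. For finite matrices, the same threshold is the point where the dimension-free Lipschitz constant diverges. Beyond it, injectivity can be restored by a lower bound on the spectrum or by decay away from the diagonal.

We have not determined the largest bound on $\|A\|$ that guarantees a unique solution, nor the exact region in Theorem 3 when $a+b>4$. Infinite matrices with pervasive factors are unbounded and lie outside our framework.

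## Appendix of Proofs

Fix $C\in\mathcal C$ and an index $i$. By the spectral theorem there is a random variable $Y$, with values in the spectrum of $C$, such that $[f(C)]_{ii}=\mathbb Ef(Y)$ for every continuous $f$. Applying this to $f$ and $f^2$ gives

$$
\sum_{j\ne i}[f(C)]_{ij}^2=\operatorname{var}f(Y). \tag{A.1}
$$

In particular, $\mathbb EY=1$, $\operatorname{var}Y=r_i(C)^2$ and $\mathbb E\log Y=x_i(C)$. With $e_i$ the $i$-th unit vector, write

$$
C^se_i=m_s(e_i+y_s),\qquad m_s=\mathbb EY^s,\qquad y_s\perp e_i .
$$

Then $\|y_s\|^2=\mathbb EY^{2s}/(\mathbb EY^s)^2-1$. We suppress the dependence on $i$, and tildes mark the same objects for a second matrix $\tilde C\in\mathcal C$.

**Proof of Lemma 1.** The function $\Lambda(s)=\log\mathbb EY^s$ is smooth and convex, and $\log(1+\|y_s\|^2)=\Lambda(2s)-2\Lambda(s)$. The derivative of this expression is $2\{\Lambda'(2s)-\Lambda'(s)\}\ge0$ for $s\ge0$. Hence $\|y_s\|\le\|y_1\|=r_i(C)$ for $s\in[0,1]$. $\square$

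### Existence and Uniqueness

Differentiating $\tilde C^sC^{1-s}$ with respect to $s$ gives Duhamel's formula,

$$
\tilde C-C=\int_0^1\tilde C^s(\log\tilde C-\log C)\,C^{1-s}\,ds. \tag{A.2}
$$

Let $M=\max(\|\log C\|,\|\log\tilde C\|)$ and $w_s=\tilde m_sm_{1-s}$. Then $e^{-M}\le w_s\le1$, where the upper bound follows from Jensen's inequality.

**Lemma A.1.** *The matrix $H$ in (4) is symmetric, its absolute row sums are at most $e^M$, and $v'Hv\ge e^{-M}\|v\|^2$ for $v\in\ell^2$. Moreover, $0<H_{ii}\le1$ and*

$$
\Delta_i:=H_{ii}-\sum_{j\ne i}|H_{ij}|\ \ge\ \int_0^1w_s\big(1-\|\tilde y_s\|\,\|y_{1-s}\|\big)\,ds. \tag{A.3}
$$

*If $\Gamma(\tilde C)=\Gamma(C)$, then $u=x(\tilde C)-x(C)$ satisfies $Hu=0$.*

*Proof.* Symmetry is clear. By Cauchy–Schwarz, $\sum_j|H_{ij}|\le\int_0^1\|\tilde C^se_i\|\|C^{1-s}e_i\|\,ds\le e^M$, so $H$ is bounded on every $\ell^p$ by Schur's test. The same inequality over $j\neq i$, together with $H_{ii}=\int_0^1w_s\,ds$, gives (A.3).

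For finitely supported $v$ and $V=\operatorname{diag}(v)$,

$$
v'Hv=\int_0^1\operatorname{tr}(V\tilde C^sVC^{1-s})\,ds\ge\int_0^1e^{-(1-s)M}\operatorname{tr}(V\tilde C^sV)\,ds\ge e^{-M}\|v\|^2 .
$$

This extends to $\ell^2$ by continuity. The last claim is the diagonal of (A.2). $\square$

**Proof of Theorem 1(i).** We may assume that $A$ has zero diagonal. We first bound an arbitrary solution $x$, with $C=e^{A[x]}$. Jensen's inequality gives $x_i=\mathbb E\log Y\le0$, as noted by Archakov and Hansen (2021). Hence $A[x]\preceq A$, so $\|C\|\le e^{\|A\|}$, and (3) gives $\operatorname{var}Y\le e^{\|A\|}$. By (A.1), $\operatorname{var}(\log Y)=\sum_jA_{ij}^2\le\|A\|^2$. Since $\mathbb E(Y\log Y)\ge0$, again by Jensen's inequality,

$$
0\le-x_i\le\operatorname{cov}(Y,\log Y)\le\|A\|e^{\|A\|/2}. \tag{A.4}
$$

Let finite sets $\mathcal I_n$ increase to $\mathcal I$, and let $A_n$ be the corresponding principal submatrices. Each has a solution $x^{(n)}$ by Archakov and Hansen (2021, Theorem 1). Extend $A_n$ and $x^{(n)}$ by zeros. As $\|A_n\|\le\|A\|$, the vectors $x^{(n)}$ are uniformly bounded by (A.4), so a subsequence converges element-wise to some $x\in\ell^\infty$.

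Along this subsequence, the matrices $A_n[x^{(n)}]$ are uniformly bounded and converge strongly to $A[x]$. Their powers, and hence their exponentials, also converge strongly. Therefore $e^{A[x]}$ has unit diagonal. $\square$

**Proof of Theorem 1(ii).** Let $C=e^{A[x]}$ and $\tilde C=e^{A[\tilde x]}$, and suppose that $r_\infty(C)r_\infty(\tilde C)\le1$. We show that $u=\tilde x-x$ is zero. By Lemma A.1 it suffices to show that $u\in\ell^2$, so we may assume that $\mathcal I$ is infinite.

We have $\|\tilde y_s\|^2\le e^{4sM}-1$ and $\|y_{1-s}\|\le r(C)<\infty$. So there is $s_0\in(0,1)$, independent of $i$, such that $\|\tilde y_s\|\|y_{1-s}\|\le1/2$ for $s\le s_0$. Using Lemma 1 for $s>s_0$, we obtain from (A.3) that

$$
\Delta_i\ge\tfrac12s_0e^{-M}-\big(r_i(C)r_i(\tilde C)-1\big)_+ .
$$

The last term tends to zero. Thus $\Delta_i\ge\delta:=s_0e^{-M}/4$ outside a finite set $F$.

Let $J=\mathcal I\setminus F$ and $T=I-H_{JJ}$. Since $H_{ii}\le1$, the absolute row sums of $T$ are at most $1-\delta$, and by symmetry so are its column sums. Hence $T$ has norm at most $1-\delta$ on both $\ell^\infty$ and $\ell^1$. The equation $Hu=0$ gives $u_J=Tu_J-H_{JF}u_F$. Iterating in $\ell^\infty$,

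$$
u_J=-\sum_{k\ge0}T^kH_{JF}u_F .
$$

The vector $H_{JF}u_F$ is a finite combination of summable columns, so the series also converges in $\ell^1$. Hence $u\in\ell^1\subseteq\ell^2$. $\square$

### A Family of Matrices on Trees

One construction gives all the sharpness statements.

*The bivariate block.* Let $S$ be as in (1), with eigenvalues $a<b$. Put $d_s=b^s-a^s$ and $p=(1-a)/(b-a)$. From $S^s=a^sI+d_s(S-aI)/(b-a)$ we get

$$
[S^s]_{11}=a^s+pd_s,\qquad[S^s]_{12}=\sqrt{p(1-p)}\,d_s. \tag{A.5}
$$

Integration shows that $\int_0^1[S^s]_{12}[S^{1-s}]_{12}\,ds$ equals $h$ in (2). Since $S^sS^{1-s}=S$, it follows that

$$
\int_0^1S^s\circ S^{1-s}\,ds=\begin{pmatrix}1-h&h\\h&\tau-h\end{pmatrix}, \tag{A.6}
$$

where $\circ$ is the element-wise product. In particular, $0<h<1$. By Duhamel's formula, (A.6) is the Jacobian of $\operatorname{diag}S$ with respect to $\operatorname{diag}(\log S)$.

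*The index set.* Let $q+1\ge2$ be a power of two. Take a rooted tree with levels $\ell=0,1,\ldots,N$, where $1\le N\le\infty$, in which each vertex at a level $\ell<N$ has $q$ children. Attach to each vertex a *cell* of $q+1$ variables, numbered $0,\ldots,q$. For $k=1,\ldots,q$, pair variable $k$ of a cell with variable $0$ of its $k$-th child. The unpaired variables are variable $0$ of the root and, if $N<\infty$, variables $1,\ldots,q$ of each cell at level $N$.

*The matrices.* We define $G_0$ and $E_0$ to be block diagonal with respect to the pairs and the unpaired variables. On a pair that joins levels $\ell$ and $\ell+1$, with the parent listed first, their blocks are

$$
\log S\qquad\text{and}\qquad(-1)^\ell Z,\qquad Z=\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$

respectively. At the unpaired root variable, $G_0$ equals $\log\tau$. All other elements of $G_0$ and $E_0$ are zero.

Let $W$ be block diagonal with respect to the cells. Each block is a normalized Hadamard matrix, that is, an orthogonal matrix with elements $\pm(q+1)^{-1/2}$. Set

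$$
G=WG_0W'+(\log c)I,\qquad E=WE_0W',\qquad c=\frac{q+1}{q+\tau}.
$$

No pair lies within a cell. So if $T$ is block diagonal with respect to the pairs and the unpaired variables, its restriction to any cell is diagonal. Each diagonal element of $WTW'$ then equals the average of the diagonal of $T$ over that cell. In particular, $E$ has zero diagonal, and clearly $\|E\|=1$.

*The equations.* Let $(u_\ell)$ be bounded and let $U$ be the diagonal matrix that equals $u_\ell$ at level $\ell$. Since $U$ commutes with $W$,

$$
e^{G+tE+U}=c\,We^{G_0+tE_0+U}W' .
$$

For $\ell<N$, let $P_\ell$ and $Q_{\ell+1}$ be the first and second diagonal elements of

$$
\exp\big\{\log S+(-1)^\ell tZ+\operatorname{diag}(u_\ell,u_{\ell+1})\big\}.
$$

Put $Q_0=\tau e^{u_0}$ and, if $N<\infty$, $P_N=e^{u_N}$. By the averaging property, the diagonal of $e^{G+tE+U}$ at level $\ell$ is $(qP_\ell+Q_\ell)/(q+\tau)$. So $e^{G+tE+U}$ is a correlation matrix if and only if

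$$
P_\ell-1+\frac{Q_\ell-\tau}{q}=0\qquad\text{for every level }\ell. \tag{A.7}
$$

These equations hold at $t=0$, $U=0$.

**Lemma A.2.** *If $0<a<1<b$ and $h(a,b)>1/2$, there is a bounded symmetric matrix $A$, with a bounded number of non-zero elements per row, that has a continuum of solutions with $aI\preceq e^{A[x]}\preceq bI$.*

*Proof.* By continuity we can choose $a<a_1<1<b_1<b$ with $h=h(a_1,b_1)>1/2$. Use the block $S$ with eigenvalues $a_1,b_1$, and take $N=\infty$, $t=0$ and $A=G$. Each row of $A$ has at most $(q+1)(q+2)$ non-zero elements.

By (A.6), the left side of (A.7) has derivative $h\neq0$ with respect to $u_{\ell+1}$ at the origin. The implicit function theorem therefore solves (A.7) near the origin in the form

$$
u_1=\psi_0(u_0),\qquad u_{\ell+1}=\psi(u_{\ell-1},u_\ell)\quad(\ell\ge1).
$$

Here $\psi_0$ and $\psi$ are smooth and vanish at the origin, and $\psi$ does not depend on $\ell$. By (A.6) again, the eigenvalues of the Jacobian of $\Psi(v,w)=(w,\psi(v,w))$ at the origin are the roots of

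$$
hz^2+\Big(1-h+\frac{\tau-h}{q}\Big)z+\frac hq=0 .
$$

As $q\to\infty$, the roots tend to $0$ and $-(1-h)/h\in(-1,0)$, while $c\to1$. Fix $q$ so large that both roots lie inside the unit circle and $a<ca_1<cb_1<b$.

There is then a norm on $\mathbb R^2$ in which $\Psi$ is a contraction on a ball around the origin. For every sufficiently small $u_0$, the recursion thus defines a solution of all the equations (A.7), with $\sup_\ell|u_\ell|=O(|u_0|)$. Since $a_1<\tau<b_1$, the spectrum of $G$ lies in $[\log(ca_1),\log(cb_1)]$. So $aI\preceq e^{G+U}\preceq bI$ for small $u_0$. Different values of $u_0$ give different solutions $x=\operatorname{diag}(G+U)$. $\square$

**Proof of Theorem 1(iii).** Let $b=2+\varepsilon$. As $a\downarrow0$ we have $h(a,b)\to(b-1)/b>1/2$. Apply Lemma A.2 and (3). $\square$

### Proofs of the Remaining Results

**Proof of Theorem 2.** *The inequality.* Let $E=\Gamma(\tilde C)-\Gamma(C)$, $u=x(\tilde C)-x(C)$ and $U=\operatorname{diag}(u)$. Suppose that $\tilde y,y\perp e_i$ have lengths $\alpha,\beta$ with $\alpha\beta\le1$. We claim that

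$$
|(e_i+\tilde y)'E(e_i+y)|\le(\alpha+\beta)\|E\|. \tag{A.8}
$$

Since $E_{ii}=0$, this is immediate if $\alpha\beta=0$. Otherwise the left side equals $|\operatorname{tr}(K'E)|$, where

$$
K=(e_i+\tilde y)(e_i+y)'-(1-\alpha\beta)e_ie_i' .
$$

With respect to the orthonormal pairs $(e_i,\tilde y/\alpha)$ and $(e_i,y/\beta)$, the operator $K$ has the matrix

$$
\begin{pmatrix}\alpha\beta&\beta\\\alpha&\alpha\beta\end{pmatrix}.
$$

The square of the sum of its singular values is its squared Frobenius norm plus twice its absolute determinant, which is

$$
\alpha^2+\beta^2+2\alpha^2\beta^2+2\alpha\beta(1-\alpha\beta)=(\alpha+\beta)^2 .
$$

So $K$ has trace norm $\alpha+\beta$, and (A.8) follows.

The $i$-th diagonal element of (A.2) reads

$$
0=\int_0^1w_s\big\{u_i+\tilde y_s'Uy_{1-s}+(e_i+\tilde y_s)'E(e_i+y_{1-s})\big\}\,ds .
$$

As $w_s>0$, Lemma 1 and (A.8) give $|u_i|\le r\tilde r\|u\|_\infty+(r+\tilde r)\|E\|$. Taking the supremum over $i$ proves (5).

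*Sharpness.* Let $L$ be a constant that is valid for all finite matrices with row lengths at most $r$. Fix $0<\rho<r$, $\tau>\rho^2$ and $N<\infty$, and let $G$, $E$ and $U$ now be the matrices of the tree construction.

Regard (A.7) as $N+1$ equations in $u_0,\ldots,u_N$, with parameters $t$ and $1/q$. At the origin with $1/q=0$, their Jacobian in $u$ is triangular with diagonal $(1-h,\ldots,1-h,1)$. So for large $q$ there is a smooth solution $u(t)$ near $t=0$ with $u(0)=0$. As $q\to\infty$, its derivative at $t=0$ converges to the solution $v$ of

$$
(1-h)v_\ell+hv_{\ell+1}+(-1)^\ell\kappa=0\quad(\ell<N),\qquad v_N=0,
$$

where $\kappa=2\int_0^1[S^s]_{11}[S^{1-s}]_{12}\,ds$ by Duhamel's formula. Backward substitution gives

$$
|v_0|=\frac{\kappa}{1-h}\sum_{k=0}^{N-1}\Big(\frac h{1-h}\Big)^k .
$$

The finite correlation matrices $C_t=e^{G+tE+U(t)}$ satisfy

$$
\|\Gamma(C_t)-\Gamma(C_0)\|=|t|,\qquad\|x(C_t)-x(C_0)\|_\infty\ge|u_0(t)| .
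$$

Apply the averaging property to $e^{2G_0}$. As $q\to\infty$, the element $[C_0^2]_{ii}$ tends to $[S^2]_{11}=1+\rho^2$ at levels $\ell<N$ and to $1$ at level $N$. Thus $r(C_0)\to\rho$, and $r(C_t)\le r$ when $q$ is large and $t$ is small enough for that $q$. Letting $t\to0$ and then $q\to\infty$ gives $L\ge|v_0|$.

Now let $\tau\downarrow\rho^2$. Then $S$ tends to a rank-one matrix $S_0$, and $S^s\to(1+\rho^2)^{s-1}S_0$ for $s>0$. By dominated convergence, $h\to\rho^2/(1+\rho^2)$ and $\kappa\to2\rho/(1+\rho^2)$. Hence $L\ge2\rho\sum_{k<N}\rho^{2k}$. Letting $N\to\infty$ and $\rho\uparrow r$ gives $L\ge2r/(1-r^2)$. $\square$

**Proof of Theorem 3.** Necessity follows from Lemma A.2. For sufficiency, let $C$ and $\tilde C$ have spectra in $[a,b]$, and let $p$ and $d_s$ be as in (A.5). For $0<s<1$ put

$$
\xi=\frac{\mathbb E\tilde Y^s-a^s}{d_s},\qquad\eta=\frac{\mathbb EY^{1-s}-a^{1-s}}{d_{1-s}},\qquad\alpha=\frac{a^s}{d_s},\qquad\beta=\frac{a^{1-s}}{d_{1-s}} .
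$$

Concavity gives $(y^s-a^s)/d_s\ge(y-a)/(b-a)$ on $[a,b]$, strictly in the interior. Hence $\xi,\eta\in[p,1]$. Also, $\alpha,\beta\ge a/(b-a)$. A random variable in $[0,1]$ with mean $\xi$ has variance at most $\xi(1-\xi)$. So the integrand in (A.3) is at least $d_sd_{1-s}f(\xi,\eta)$, where

$$
f(\xi,\eta)=(\alpha+\xi)(\beta+\eta)-\sqrt{\xi(1-\xi)\eta(1-\eta)} .
$$

Let $\zeta_s=\sqrt{\xi\eta}\ge p$. Using $\xi+\eta\ge2\zeta_s$ and $\sqrt{(1-\xi)(1-\eta)}\le1-\zeta_s$, we find

$$
\begin{aligned}
f(\xi,\eta)-f(p,p)&\ge\alpha(\eta-p)+\beta(\xi-p)+(2\zeta_s^2-\zeta_s)-(2p^2-p)\\
&\ge(\zeta_s-p)\Big(\frac{2a}{b-a}+2\zeta_s+2p-1\Big)\\
&=2(\zeta_s-p)^2+(\zeta_s-p)\frac{4-a-b}{b-a}.
\end{aligned}
$$

By (A.5) and (A.6), $\int_0^1d_sd_{1-s}f(p,p)\,ds=1-2h$. Since $h\le1/2$ and $a+b\le4$, we conclude that

$$
\Delta_i\ge2\int_0^1d_sd_{1-s}(\zeta_s-p)^2\,ds. \tag{A.9}
$$

Suppose that $\Gamma(\tilde C)=\Gamma(C)$ and $u=x(\tilde C)-x(C)\neq0$. Choose a sequence of indices, with repetitions allowed, along which $|u_i|\to\|u\|_\infty$. From $Hu=0$ we get

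$$
\Delta_i\le H_{ii}\big(1-|u_i|/\|u\|_\infty\big)\to0 .
$$

Pass to a subsequence along which the laws of $Y$ and $\tilde Y$ converge weakly on $[a,b]$. By (A.9) and dominated convergence, the limit laws have $\zeta_s=p$, and hence $\xi=\eta=p$, for some $s\in(0,1)$. By strict concavity both are concentrated on $\{a,b\}$. Both have mean one, so they coincide. Then $u_i=\mathbb E\log\tilde Y-\mathbb E\log Y\to0$, a contradiction. $\square$

**Proof of Corollary 1.** (i) We have $r_i(C)^2=\mathbb EY^2-1\le1+\mathbb E\{Y(Y-2)_+\}$. The last term is the $i$-th diagonal element of an operator of finite rank, so it tends to zero. Thus $r_\infty(C)\le1$, and Theorem 1(ii) applies.

(ii) Every solution has $x\le0$, so $\log Y\le\lambda$. By (3), $r_\infty(C)^2\le e^\lambda-1$. The exponential function is $e^\lambda$-Lipschitz on $(-\infty,\lambda]$, so $\operatorname{var}Y\le e^{2\lambda}\operatorname{var}(\log Y)$, and (A.1) gives $r_\infty(C)\le e^\lambda\sigma$. Under either hypothesis every solution has $r_\infty(C)\le1$, and Theorem 1 applies. A compact $A$ has $\sigma=0$. $\square$

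**Proof of Proposition 1.** We use the following case of Tessera (2010, Theorem 1.6).

> Let $T$ be indexed by $\mathbb Z^D$ and have uniformly bounded absolute row and column sums. Suppose that these sums, restricted to $|i-j|>k$, are uniformly $O(k^{-t})$ for some $t>0$. If $\inf_{v\neq0}\|Tv\|_p/\|v\|_p>0$ for one $p\in[1,\infty]$, then this holds for all $p\in[1,\infty]$.

Bandable matrices form a vector space that contains all bounded diagonal matrices. Let $T$ be bandable, with approximants $B_k$ and exponent $t$. Let $f(z)=\sum_mc_mz^m$ have radius of convergence greater than some $R>\|T\|$, and let $f_k$ be its Taylor polynomial of degree $k$. The matrix $f_k(B_k)$ is $k^2$-banded. For large $k$ we have $\|B_k\|\le R$, and so

$$
\|f(T)-f_k(B_k)\|\le\sum_{m>k}|c_m|R^m+\|T-B_k\|\sum_{m\ge1}m|c_m|R^{m-1}=O(k^{-t}). \tag{A.10}
$$

Hence $f(T)$ is bandable. The bound is uniform over the functions $f(z)=e^{sz}$, $0\le s\le1$.

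Let $A$ be symmetric and bandable. It has a solution $x$ by Theorem 1(i), and $C=e^{A[x]}$ is bandable by (A.10). Let $\tilde x$ be any other solution. By (A.10), the part of row $i$ of $C^{1-s}$ with $|i-j|>k^2$ has Euclidean length $O(k^{-t})$, uniformly in $i$ and $s$. Cauchy–Schwarz then gives

$$
\sup_i\sum_{j:|i-j|>k^2}|H_{ij}|=O(k^{-t}).
$$

Extend $H$ to $\mathbb Z^D$ by the identity matrix. It is symmetric and bounded below on $\ell^2$ by Lemma A.1, so it is bounded below on $\ell^\infty$ by Tessera's theorem. Hence $H(\tilde x-x)=0$ implies $\tilde x=x$.

Conversely, let $C\in\mathcal C$ be bandable. Then $T=I-C/\|C\|$ is bandable with $\|T\|<1$, and $\log C=(\log\|C\|)I+\log(I-T)$. So $\Gamma(C)$ is bandable by (A.10). $\square$

**Proof of Proposition 2.** (i) The proof of Theorem 1(i) shows that the finite solutions are uniformly bounded and that every element-wise limit point is a solution. All limit points therefore equal $x^*$.

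(ii) The mapping $g$ is Fréchet differentiable on $\ell^\infty$, with $g(x^*)=x^*$. By Duhamel's formula its derivative at $x^*$ is $I-H$, where $H$ is given by (4) with $\tilde C=C=e^{A[x^*]}$. Lemma 1 and (A.3) give $\sum_{j\ne i}|H_{ij}|\le r^2H_{ii}$. Since $\sum_jH_{ij}=C_{ii}=1$, it follows that $H_{ii}\ge1/(1+r^2)$. The $i$-th absolute row sum of $I-H$ is therefore at most

$$
1-(1-r^2)H_{ii}\le\frac{2r^2}{1+r^2}<\theta .
$$

Hence $\|g(x)-x^*\|_\infty\le\theta\|x-x^*\|_\infty$ on a ball around $x^*$. $\square$
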